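# Propagation of Conditional Belief Functions: The Exact Exponent of Every Network Structure

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Smets showed that the disjunctive rule of combination and the generalized Bayesian theorem propagate beliefs along a tree in time exponential in the frame size $n$, although a joint belief function on two variables has $2^{n^2}$ values. We determine how far this saving extends when all conditional belief functions are distinct pieces of evidence. To each fixed network structure we attach an integer $\omega$, defined by minimum cuts and common parents. Exact propagation takes $2^{O(n^\omega)}$ arithmetic operations. When $\omega\ge2$, no algorithm replaces $\omega$ by a smaller real number unless the Exponential Time Hypothesis fails. The same lower bound holds unconditionally for subtraction-free circuits that compute the conflict as a polynomial in the masses. With one table on each arc of a simple graph, a single loop raises $\omega$ from 1 to 2. With one table for each node, complete acyclic networks have $\omega=1$, and every positive integer occurs.

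KEYWORDS: ***belief functions, directed belief networks, generalized Bayesian theorem, lower bounds.***

## 1. INTRODUCTION

This paper studies the cost of exact propagation in the belief networks introduced by Smets [1].

Suppose two variables $\Theta$ and $X$ have $n$ values each, and a belief function on $X$ is given for every $\theta\in\Theta$. The joint belief function is defined on $2^{n^2}$ sets. The disjunctive rule of combination (DRC) and the generalized Bayesian theorem (GBT) carry beliefs between $\Theta$ and $X$ without constructing it. On a fixed tree, propagation therefore takes $2^{O(n)}$ operations, which is polynomial in the size of the given tables [1, sections 6 and 8].

### 1.1. Loops and Multiple Parents

In a Bayesian network, a loop can be cut by conditioning on one of its variables, at the price of a factor $n$. One might hope for a similar extension of Smets's method. We prove that there is none, assuming the Exponential Time Hypothesis (ETH). With one table per arc, even a loop of three variables cannot be handled in time $2^{O(n^{2-\varepsilon})}$.

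Other networks with many loops do admit propagation in $2^{O(n)}$ operations. This happens, for instance, when each variable has one table conditioned on all the earlier variables.

Both facts follow from one formula. For a set $F$ of at least two tables, count the fewest variables that separate two members of $F$, and subtract the number of parents common to all members of $F$. Let $\omega$ be the largest result, or 1 if that is larger. Then $2^{O(n^\omega)}$ operations suffice, and for $\omega\ge2$ the exponent is optimal under ETH.

### 1.2. Content

Section 2 defines the networks and their exponent. Section 3 states the three theorems, whose proofs are in the appendix. Section 4 constructs the networks needed for the lower bounds. Section 5 evaluates the exponent for familiar structures, and section 6 gives a diagnostic example. Section 7 concludes.

### 1.3. Historical Notes

Local computation with joint belief functions goes back to Shafer, Shenoy, and Mellouli [2]. Xu and Smets [3] and Ben Yaghlane, Smets, and Mellouli [4] developed networks of conditional belief functions. Orponen [5] proved that Dempster's rule is #P-complete when the number of sources grows. Here the structure is fixed and only the frames grow.

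The closest classification concerns probabilistic databases. Dalvi and Suciu [6] divide conjunctive queries into those computable in polynomial time and those that are #P-hard. Exponential lower bounds for restricted circuit representations were given by Beame et al. [7] and recently by Mengel and Vinall-Smeeth [8]. These results do not assign to each hard query its exponent, and we know of no earlier determination of it in either setting.

Several tools are borrowed. Factoring over a common variable is the independent projection used for probabilistic databases, and the uncrossing of cuts is due to Gomory and Hu [9]. Lemma 3 adapts the construction of Vrana and Christandl [10], which rests on Lovász, Saks, and Schrijver [11]. We combine it with the reduction lemma of Chekuri and Korula [12] and a pigeonhole argument in the manner of Behrend. Routing through Beneš networks [13] and polynomial interpolation are standard in hardness proofs. Our contribution is the formula for $\omega$, together with a construction that attains it in every structure.

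## 2. BELIEF NETWORKS

### 2.1. Background

A **basic belief assignment** (bba) on a finite frame is a probability distribution $m$ on its subsets. As in [1], $m(\varnothing)$ may be positive. We write $b(T)=\sum_{S\subseteq T}m(S)$. Möbius inversion recovers $m$ from $b$.

A **scheme** consists of a finite set $V$ of variables and a finite set $E$ of **links**. A link $e$ has a **scope** $V_e\subseteq V$ and a set of **parents** $K_e\subseteq V_e$, with $|V_e\setminus K_e|\le1$. The remaining variable of the scope, if there is one, is its **child**. Every variable belongs to some scope. Links without parents represent priors and observations.

A **network** on the scheme gives each variable $x$ a nonempty frame $\Omega_x$ of at most $n$ elements. Write $\Omega_U=\prod_{x\in U}\Omega_x$, which is a single point if $U=\varnothing$. For every link $e$ and every $u\in\Omega_{K_e}$, the network gives a conditional bba $m_e(\cdot\mid u)$ on $\Omega_{V_e\setminus K_e}$. We call it a **row**. Its masses are binary fractions of at most $\beta$ digits.

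Following [1, section 4.1], the joint belief function is the conjunctive combination of the ballooning extensions of all rows. Equivalently, draw a set $S_{e,u}$ from each row, independently, and put

$$R_e=\{(u,y):y\in S_{e,u}\},\qquad J=\{a\in\Omega_V:\ a|_{V_e}\in R_e\ \ \forall e\in E\}.\tag{2.1}$$

The joint bba is the distribution of $J$. **Propagation** is the computation of its marginal on a given variable, that is, the distribution of the projection of $J$. Every marginal gives the empty set the mass $\Pr(J=\varnothing)$, called the **conflict**.

### 2.2. The Exponent of a Scheme

For $A\subseteq E$, let $\partial A$ be the set of variables that occur both in a link of $A$ and in a link outside $A$. For distinct links $e,f$, and for sets $F\subseteq E$, put

$$\kappa(e,f)=\min_{e\in A,\ f\notin A}|\partial A|,\qquad \kappa(F)=\min_{e,f\in F,\ e\ne f}\kappa(e,f),\qquad K(F)=\bigcap_{e\in F}K_e .$$

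The **exponent** of the scheme is

$$\omega=\max\Big\{1,\ \max_{F\subseteq E,\ |F|\ge2}\big(\kappa(F)-|K(F)|\big)\Big\}.\tag{2.2}$$

Let $G$ be the graph on $V$ in which two variables are adjacent when they share a scope. A path may consist of one vertex.

LEMMA 1:

(a) *$\kappa(e,f)$ is the least size of a set of variables that meets every path of $G$ from $V_e$ to $V_f$.*

(b) *Suppose $e\in A$, $f\notin A$, and $|\partial A|=\kappa(e,f)$. Replace all links outside $A$ by one link with scope $\partial A$. Then $\kappa(g,g')$ does not increase for any distinct $g,g'\in A$.*

*Proof* (a) If $e\in A$ and $f\notin A$, the first variable of such a path that occurs in a link outside $A$ lies in $\partial A$. Conversely, let $S$ meet all these paths. Let $A$ consist of $e$ and the links containing a variable reachable from $V_e\setminus S$ in $G-S$. Then $f\notin A$ and $\partial A\subseteq S$.

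(b) Let $X$ be a minimum cut between $g$ and $g'$. By taking the complement if necessary, assume $f\notin X$. Counting one variable at a time gives

$$|\partial(X\cap A)|+|\partial(X\cup A)|\le|\partial X|+|\partial A|.$$

Since $X\cup A$ separates $e$ from $f$, we obtain $|\partial(X\cap A)|\le|\partial X|$. The set $X\cap A$ separates $g$ from $g'$, and the replacement leaves its boundary unchanged. QED

## 3. THE COST OF PROPAGATION

The scheme is fixed in each theorem, and implied constants may depend on it.

THEOREM 1. THE UPPER BOUND. *On a scheme with exponent $\omega$, propagation can be performed exactly with $2^{O(n^\omega)}$ arithmetic operations, and in time $2^{O(n^\omega)}\beta^{O(1)}$.*

ETH asserts that, for some $c>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{c\nu})$. It implies that the independence number of a graph with $\nu$ vertices and maximum degree 3 cannot be computed in time $2^{o(\nu)}$ [14, 15].

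THEOREM 2. THE LOWER BOUND, *arbitrary algorithms. Assume ETH. On a scheme with exponent $\omega\ge2$, and for every $\varepsilon>0$, no algorithm computes the conflict exactly in time $2^{O(n^{\omega-\varepsilon})}\beta^{O(1)}$.*

When $\omega=1$, the table of one marginal already has $2^n$ entries. Thus, under ETH and with all frames of size $n$, propagation is polynomial in the size of the tables if and only if $\omega=1$.

The hypothesis can be removed for computations that only add and multiply. Regard the masses as indeterminates. The **conflict polynomial** is the sum of $\prod_{e,u}m_e(S_{e,u}\mid u)$ over all choices of the sets $S_{e,u}$ for which $J=\varnothing$. Combining and marginalizing bbas along a join tree evaluates this polynomial without subtraction.

THEOREM 3. THE LOWER BOUND, *subtraction-free computations. Let $\omega\ge2$ and $\varepsilon>0$, and let all frames have $n$ elements. For all sufficiently large $n$, every circuit of binary additions, binary multiplications, and nonnegative constants that computes the conflict polynomial has at least $2^{n^{\omega-\varepsilon}}$ gates.*

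## 4. CONSTRUCTION OF THE HARD NETWORKS

Let $k=\omega\ge2$. We build a network whose conflict is the probability that a random set of vertices of a large graph is independent. Each edge of the graph becomes an element of $\Omega_V$. The difficulty is to fit nearly $n^k$ edges into the frames without creating any other element of $J$.

### 4.1. Reduction of the Scheme

To **restrict** the scheme to $U\subseteq V$ is to intersect all scopes and parent sets with $U$. A network on the restricted scheme gives one on the original scheme with the same conflict, by assigning one-point frames to the other variables.

LEMMA 2: *There are $U\subseteq V$ and $F\subseteq E$, with $|F|\ge2$, such that the scheme restricted to $U$ has the following properties.*

(a) *$\kappa(F)\ge k$ and $K(F)=\varnothing$.*

(b) *$K_e\not\subseteq K_f$ for distinct $e,f\in F$.*

(c) *For each $e\in F$, the graph $G-K_e$ is nonempty and connected, and every variable of $K_e$ has a neighbor outside $K_e$.*

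*Proof* If $F$ attains the maximum in (2.2), then $U=V\setminus K(F)$ gives (a). Among all pairs satisfying (a), choose one that minimizes $|F|+|U|$. We work in the restricted scheme.

For each $e\in F$, the set $K(F\setminus\{e\})$ is nonempty. If $|F|\ge3$, this follows from minimality. If $F=\{e,f\}$, it follows from $|K_f|\ge|V_f|-1\ge k-1$. Choose $z_e$ in this set. Then $z_e\notin K_e$, which proves (b).

Let $D$ be the component of $z_e$ in $G-K_e$, and let $D'\subseteq K_e$ be the set of its neighbors. For $f\in F\setminus\{e\}$, the clique $V_f$ contains $z_e$, so it lies in $D\cup D'$.

Consider a path from such a $V_f$ to $V_g$, where $g\in F$. If it avoids $D'$, it lies in $D$. Otherwise, when $g=e$, stop it at its first vertex in $D'$. When $g\ne e$, jump from its first vertex in the clique $D'$ to its last. In every case some of its vertices form a path from $V_f$ to $V_g$ inside $D\cup D'$.

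By Lemma 1(a), restriction to $D\cup D'$ preserves (a). Minimality gives $U=D\cup D'$, which is (c). QED

For the rest of section 4, the scheme is the restricted one.

### 4.2. Addresses

We need many words that each link of $F$ can identify from its own scope. Two published results are used.

- **Reduction lemma** [12]. In a graph with designated terminals, the element connectivity of two terminals is the largest number of paths between them that share no edge and no nonterminal vertex. Every edge between nonterminals can be either deleted or contracted so as to preserve all these numbers.
- **Orthogonal representations** [11]. A $k$-connected graph with $N>k$ vertices admits vectors in $\mathbb R^{N-k}$, one per vertex, such that nonadjacent vertices have orthogonal vectors and any $N-k$ vectors are linearly independent. The vectors can be chosen integral [10, proof of Theorem 3].

LEMMA 3: *Fix $\delta>0$. For every $M$ there are an alphabet $\Delta$ of size $O(M^{1/k+\delta})$ and a set $\Gamma\subseteq\Delta^U$ of $M$ words, computable in time polynomial in $M$, such that:*

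(a) *two words of $\Gamma$ that agree on $V_e$, for some $e\in F$, are equal;*

(b) *a word that agrees with some word of $\Gamma$ on each $V_g$, $g\in E$, belongs to $\Gamma$.*

*Proof* Add to $G$ a terminal for each $e\in F$, adjacent to the variables of $V_e$. By Lemma 1(a) and Menger's theorem, all element connectivities are at least $k$. Apply the reduction lemma until no edge joins two nonterminals. The remaining nonterminals correspond to connected subsets of $G$ that partition $U$. Call them blocks.

A block is *active* if it meets some $V_e$ with $e\in F$. Each such $V_e$ meets at least $k$ blocks. Let $N$ be the number of active blocks, and join two of them when they meet the same $V_e$, $e\in F$. This graph stays connected when fewer than $k$ blocks are removed, because the terminals stay mutually connected. Choose an integral orthogonal representation $(\zeta_P)$ of it as above. If $N=k$, take all $\zeta_P=0$.

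The lattice $\{y\in\mathbb Z^N:\sum_Py_P\zeta_P=0\}$ has rank $k$. It therefore has at least $(cq)^k$ points in $[-q,q]^N$, for a constant $c>0$ and all $q\ge1$. Any $k$ coordinates determine a point of this lattice.

Take $\Delta=\{-q,\dots,q\}^d$. For $a=(a_P)\in\Delta^N$, put

$$Q(a)=\sum_{l=1}^d\Big\|\sum_Pa_{P,l}\,\zeta_P\Big\|^2=\sum_{P,P'}\langle\zeta_P,\zeta_{P'}\rangle\langle a_P,a_{P'}\rangle .$$

Then $Q$ has at least $(cq)^{kd}$ zeros, and a zero is determined by its values on any $k$ blocks. By orthogonality, $Q=\sum_{e\in F}Q_e$, where $Q_e$ involves only blocks meeting $V_e$ and takes integer values of size $O(dq^2)$.

Choose the most frequent value $(c_e)$ of $(Q_e)$ among the zeros of $Q$. Let $\Gamma_0$ consist of the words that are constant on each block, vanish on the inactive blocks, and satisfy $Q_e=c_e$ for all $e\in F$. Then

$$|\Gamma_0|\ge(cq)^{kd}\big/O(dq^2)^{|F|}.$$

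Since $\sum_ec_e=0$, these words are zeros of $Q$, so (a) holds. Constancy on a block can be checked on edges of $G$. Thus $\Gamma_0$ is defined by conditions that each involve a single scope, and (b) holds. Every subset of $\Gamma_0$ inherits (a) and, because of (a), also (b).

Fix $q$ with $(cq)^{1+k\delta}>2q+1$. There is then a $d_0$ such that $|\Gamma_0|^{1/k+\delta}\ge(2q+1)^d$ for all $d\ge d_0$. Take the least $d\ge d_0$ with $(2q+1)^d\ge M^{1/k+\delta}$, and keep $M$ words of $\Gamma_0$. They can be found by enumerating $\Delta^U$. QED

### 4.3. A Layered Graph and Its Labels

Let $L$ be a positive multiple of 3, and let $r=2L+1$. Let $i(1),\dots,i(r)$ be the sequence

$$1,\ \ 1,2,\dots,L-1,L,L-1,\dots,2,1,\ \ 1 .$$

Fix $e_0\in F$ and an integer $h\ge2|F|$ with $h\equiv2\pmod 6$. Choose **types** $\tau_0,\dots,\tau_h\in F$ as follows. The even places have type $e_0$. The odd places have types in $F\setminus\{e_0\}$, each of which is used, and $\tau_1=\tau_{h-1}$.

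The graph $B$ has a **junction** $(j,w)$ for each level $0\le j\le r$ and each $w\in\Gamma^L$. Whenever $w$ and $w'$ agree outside coordinate $i(j)$, a new path of $h$ edges joins $(j-1,w)$ to $(j,w')$. We call it a **wire** of stage $j$. Its vertices have types $\tau_0,\dots,\tau_h$, and its edges have **positions** $1,\dots,h$.

For each $x\in U$, cut the list of positions between $p$ and $p+1$ whenever $x\notin K_{\tau_p}$. The pieces are the **$x$-intervals**. There are at least two, since $K(F)=\varnothing$.

Write $w[x]=(w_1(x),\dots,w_L(x))\in\Delta^L$. Let $t$ be an edge of the wire above, let $i=i(j)$, and let $I$ be the $x$-interval containing the position of $t$. Define

$$a_t(x)=\begin{cases}\langle j-1,\ w[x]\rangle&\text{if }x\in K_{e_0}\text{ and }1\in I,\\ \langle j,\ w'[x]\rangle&\text{if }x\in K_{e_0}\text{ and }h\in I,\\ \langle j,\ I,\ w_i,\ w'_i,\ w[x]\rangle&\text{otherwise.}\end{cases}\tag{4.1}$$

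The first two kinds are **junction labels**, and the third is a **wire label**. On a given wire, different $x$-intervals have different labels. Let $\Omega_x$ be the set of all labels $a_t(x)$. For fixed $L$,

$$|\Omega_x|=O(M^2|\Delta|^L).\tag{4.2}$$

LEMMA 4: *Let $s$ be a vertex of $B$ of type $e$.*

(a) *All edges $t$ containing $s$ have the same restriction $a_t|_{K_e}$.*

(b) *If $t$ contains $s$ and $a_{t'}|_{V_e}=a_t|_{V_e}$, then $t'$ contains $s$.*

(c) *If $a\in\Omega_U$ agrees on each $V_g$, $g\in E$, with some $a_{t_g}$, then $a=a_t$ for an edge $t$.*

*Proof* (a) At an inner vertex of a wire, no variable of $K_e$ is cut. At a junction $(j,w)$, every $x\in K_{e_0}$ has the label $\langle j,w[x]\rangle$.

(b) Suppose first that some variable of $V_e$ has a wire label in $a_t$. Then $t$ and $t'$ have the same stage and the same pair $w_i,w'_i$. Their labels also show $w_l|_{V_e}$ for every $l\ne i$. By Lemma 3(a), they lie on the same wire. They then lie in the same $x$-interval for every $x\in V_e$.

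If a neighbor of $s$ on this wire is an inner vertex, its type differs from $e$. By Lemma 2(b), some variable of $K_e$ is cut there. So $t'$ cannot lie beyond a neighbor of $s$, and it contains $s$.

Now suppose that all labels on $V_e$ are junction labels. Then $K_e\subseteq K_{e_0}$, so $e=e_0$. A variable in $K_{e_0}\setminus K_{\tau_1}$ has first interval $\{1\}$ and last interval $\{h\}$. Hence $t$ and $t'$ each contain a junction, and the junction in $t$ is $s$. By Lemma 3(a), the labels on $V_e$ determine that junction.

(c) We first find a wire that carries all the labels of $a$. Adjacent variables take their labels from a common edge $t_g$, and variables outside $K_{e_0}$ have wire labels. Lemma 2(c), applied to $e_0$, therefore gives two facts.

- All wire labels of $a$ have the same stage $j$ and the same pair $(w_i,w'_i)=(\alpha,\alpha')$, where $i=i(j)$.
- A junction label $a(x)$ either has level $j-1$ and $i$th symbol $\alpha(x)$, or has level $j$ and $i$th symbol $\alpha'(x)$.

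For $l\ne i$, let $\gamma_l(x)$ be the $l$th symbol of the string in $a(x)$. On each $V_g$, the word $\gamma_l$ agrees with a word of $\Gamma$. This is immediate if $t_g$ has stage $j$. Otherwise all labels on $V_g$ are junction labels. They come from one junction, since different stages share at most one level, and the assertion follows again.

Lemma 3(b) now gives $\gamma_l\in\Gamma$. The words $\gamma_l,\alpha,\alpha'$ specify a wire of stage $j$, and each $a(x)$ is the label of an $x$-interval $I_x$ on it.

Adjacent variables have intersecting intervals. Indeed, if their common edge $t_g$ has stage $j$, both intervals contain its position. Otherwise both contain 1 or both contain $h$.

Suppose the intervals have no common position. Then two of them lie on opposite sides of an inner vertex of the wire, say of type $f$. Each variable outside $K_f$ has its interval entirely on one side of this vertex. Since $G-K_f$ is connected, that side is the same for all of them. Each variable in $K_f$ has a neighbor outside $K_f$, so its interval also meets that side. Thus every interval meets that side, a contradiction. A common position gives the required edge $t$. QED

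### 4.4. The Conditional Belief Functions

Switch each vertex of $B$ on or off, independently, with any chosen probabilities. For a link $e$, the possible elements of $R_e$ are the tuples $a_t|_{V_e}$. If $t$ has an endpoint of type $e$, include its tuple exactly when that endpoint is on. Otherwise include it always. Lemma 4(b) shows that this instruction depends only on the tuple.

By Lemma 4(a), each vertex affects exactly one row. The sets $S_{e,u}$ are therefore independent, and their distributions define a network. A row has at most $n$ tuples, so it depends on at most $n$ vertices.

By Lemma 4(c), the only possible elements of $J$ are the $a_t$. Moreover, $a_t\in J$ exactly when both ends of $t$ are on. Hence

$$\Pr(J=\varnothing)=\Pr(\text{the vertices that are on form an independent set of }B).\tag{4.3}$$

Put $\ell=2rh-1$. Since $r\equiv1\pmod3$ and $h\equiv2\pmod6$, we have $\ell\equiv3\pmod6$. For a graph $H$, let $H'$ be obtained by inserting $\ell$ new vertices in each edge.

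LEMMA 5: *Let $0<\varepsilon\le1$. One can fix $L$, $\delta$, and $\rho<1/(k-\varepsilon)$ so that the following holds. Given a graph $H$ with $\nu$ vertices and maximum degree at most 3, one can construct in polynomial time a graph $B$ as above, with frames of size $O(\nu^\rho)$, and an induced copy of $H'$ in $B$.*

*Proof* Let $M\ge3$ be least with $M^{L-1}\ge2\nu$. Call $(w_2,\dots,w_L)$ the tail of $w$. Place the vertices of $H$ at junctions of level 0 with distinct tails. Place its edges at junctions of level $r$ with distinct tails.

For each incidence of a vertex with an edge, choose a junction of level 1 with the tail of the vertex, and a junction of level $r-1$ with the tail of the edge. Since $M\ge3$, different incidences can be given different junctions. Extend the resulting correspondence between levels 1 and $r-1$ to a permutation of $\Gamma^L$.

Every permutation of $\Gamma^L$ is a composition of $2L-1$ permutations that change only the coordinates $1,2,\dots,L,\dots,2,1$, in this order. This is the rearrangeability theorem for Beneš networks [13], and the factors are found by bipartite edge coloring. They give disjoint routes through stages 2 to $r-1$.

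Add the wires of the first and last stages. Each edge of $H$ becomes a path of $2r$ wires. The copy is induced, because we select no inner vertex of an unused wire.

By (4.2) and Lemma 3, we may take $\rho=(2+L/k+L\delta)/(L-1)$. This approaches $1/k$ as $L$ grows and $\delta$ decreases. QED

## 5. PROPERTIES OF THE EXPONENT

### 5.1. Priors, Observations, and Normalization

Adding a link with a one-variable scope does not change $\omega$. In a cut between two old links, it can be placed beside a link that contains its variable. Any $F$ containing it has $\kappa(F)\le1$.

Theorem 2 does not depend on the use of unnormalized beliefs. Suppose $G$ is connected and every link has a child. Add two values $*$ and $\bot$ to each frame. Add the all-$*$ tuple to every $R_e$, and add $\bot$ to every $S_{e,u}$, including the new rows. All rows are now normalized. Observe that no variable equals $\bot$. The resulting joint focal set is $J\cup\{(*,\dots,*)\}$. There is no conflict, and the marginal belief in $\{*\}$ equals the original conflict.

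### 5.2. One Table for Each Arc

This is the setting of [1]. Take an oriented simple graph, with one link for each arc and any number of parentless links.

If the underlying graph is a forest, any two links are separated by at most one variable, so $\omega=1$. If it has a cycle, the arcs of the cycle form a set $F$ with $\kappa(F)=2$ and $K(F)=\varnothing$. All scopes have at most two variables, so $\omega=2$. Under ETH, Smets's bound $2^{O(n)}$ thus holds for forests and for no other graph.

### 5.3. One Table for Each Node

Take a directed acyclic graph, with one link for each node conditioned on all its parents. Table 1 gives five cases.

**Table 1.** Exponents with one table for each node.

| Structure | $\omega$ | Reason |
|---|---|---|
| Polytree | 1 | Removing an arc gives a cut with one boundary variable. |
| Polytree with an added root that is a parent of every node | 1 | The root's link has a one-variable scope. Any $F$ omitting it has $\kappa(F)\le2$ and a common parent. |
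| Complete acyclic graph | 1 | If the earliest node in $F$ is the $i$th, then $\kappa(F)\le i$ and there are $i-1$ common parents. |
| Diamond $X\to Y\to W$, $X\to Z\to W$ | 2 | The links of $Y,Z,W$ have $\kappa=2$ and no common parent. Only one scope has more than two variables. |
| Chain of at least $2k+1$ nodes, each conditioned on up to $k$ immediate predecessors | $k$ | Initial segments have boundaries of size at most $k$. The links of nodes $k+1,\dots,2k+1$ have $\kappa=k$ and no common parent. |

In the last case a node takes all $k$ predecessors as parents when that many exist.

Adding arcs can lower the exponent. The reason is that an added parent splits each row into several distinct pieces of evidence. This changes the joint belief function even if the new rows have equal masses.

### 5.4. Links Without Children

If $K_e=V_e$ for every link, all tuples are present independently. The conflict is then the probability that a Boolean conjunctive query without self-joins is false in a tuple-independent database with domain size $n$. Theorems 1 to 3 apply to these queries as stated, although their input tables have only polynomial size.

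## 6. EXAMPLE

A disease $\Theta$ affects a physiological state $X$, and both affect a symptom $Y$. We observe $y\subseteq\Omega_Y$.

Suppose the expert supplies beliefs on $X$ given each $\theta$, and beliefs on $Y$ given each pair $(\theta,x)$. Then $\omega=1$. The problem factors over $\theta$, and

$$\mathrm{pl}(y\mid\theta)=\sum_{S\subseteq\Omega_X}m_X(S\mid\theta)\Big(1-\prod_{x\in S}\big(1-\mathrm{pl}_Y(y\mid\theta,x)\big)\Big),$$

where $\mathrm{pl}$ denotes plausibility. The GBT applied to these $n$ numbers gives the belief on $\Theta$.

Suppose instead that the expert supplies separate beliefs on $Y$ given $\theta$ and on $Y$ given $x$, to be combined conjunctively. There are now $3n$ rows instead of $n^2+n$, but $\omega=2$. The evidence linking $X$ to $Y$ is shared by all the diseases, so the factorization fails. Under ETH, Theorem 2 shows that no other exact method recovers the bound $2^{O(n)}$.

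## 7. CONCLUSIONS

For each fixed scheme, formula (2.2) gives an exponent for exact propagation. When it is at least 2, it is optimal under ETH, and the lower bound holds unconditionally for subtraction-free evaluation of the conflict polynomial. Under ETH, the saving obtained from the DRC and the GBT extends precisely to the schemes with $\omega=1$.

These are worst-case results about exact values. They do not exclude efficient approximation, or fast algorithms for special tables. We have also not decided whether time $2^{o(n^\omega)}$ is possible for some schemes with $\omega\ge2$.

## APPENDIX

**Proof of Theorem 1:**

We compute the conflict in a slightly more general setting. A nonempty set $F_0$ of links is random, as in (2.1). Every other link is fixed, meaning that it carries a given relation on an arbitrary scope. We assume

$$\kappa(F)\le\omega+|K(F)|\qquad\forall F\subseteq F_0,\ |F|\ge2,\tag{A.1}$$

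and use induction on $|F_0|$.

1\. Suppose $F_0=\{e\}$. By enumerating $\Omega_V$, find for each $u$ the set $W_u$ of values $y$ such that $(u,y)$ extends to a tuple satisfying all fixed links. The conflict is $\prod_ub_e(\overline{W_u}\mid u)$. This is the product formula underlying the DRC and the GBT.

2\. Suppose $|F_0|\ge2$, and let $C=K(F_0)$. For $u\in\Omega_C$, let $Z_u$ be the probability that no element of $J$ extends $u$. Different values of $u$ involve disjoint sets of rows. The conflict is therefore $\prod_uZ_u$.

To compute $Z_u$, restrict the frames of $C$ to their values in $u$. Choose $e,f\in F_0$ and a cut $A$ between them with $|\partial A|=\kappa(e,f)=\kappa(F_0)$. Since $C\subseteq\partial A$, inequality (A.1) shows that $\Omega_{\partial A}$ now has at most $n^\omega$ elements.

Let $J_1$ be the projection on $\partial A$ of the tuples satisfying the links of $A$. Define $J_2$ in the same way for $E\setminus A$. These random sets are independent, and $Z_u=\Pr(J_1\cap J_2=\varnothing)$.

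For $T\subseteq\Omega_{\partial A}$, the number $b_1(T)=\Pr(J_1\subseteq T)$ is itself a conflict. Its network is obtained by replacing $E\setminus A$ with one fixed link of scope $\partial A$ and relation $\overline T$. This network has fewer random links, and it satisfies (A.1) by Lemma 1(b). The same holds for $b_2(T)=\Pr(J_2\subseteq T)$. Compute all these numbers recursively, obtain $m_1$ by Möbius inversion, and evaluate

$$Z_u=\sum_Tm_1(T)\,b_2(\overline T).$$

3\. Each step makes at most $n^{|V|}2^{n^\omega+1}$ recursive calls, and the depth is bounded by the number of links. The total is $2^{O(n^\omega)}$ operations. Every product multiplies quantities that depend on disjoint sets of rows, so all numbers have $\beta n^{O(1)}$ digits.

Finally, let $x$ be a variable and $T\subseteq\Omega_x$. The marginal value $b(T)$ is the conflict after adding a fixed link with scope $\{x\}$ and relation $\overline T$. This addition preserves (A.1) for $F_0=E$. Möbius inversion gives the marginal bba. QED

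**Proof of Theorem 2:**

We may assume $\varepsilon\le1$. Suppose the algorithm exists, and let $H$ have $\nu$ vertices and maximum degree at most 3. Apply Lemma 5. Switch on the original vertices of $H'$ with probability $p$, its inserted vertices with probability $p'$, and all other vertices of $B$ with probability 0.

Put $\lambda=p/(1-p)$ and $\mu=p'/(1-p')$. By (4.3), the conflict divided by the probability that all vertices are off is

$$\Phi(\lambda,\mu)=\sum_{I\text{ independent in }H'}\lambda^{|I\cap V(H)|}\,\mu^{|I\setminus V(H)|}.$$

This polynomial has degree $O(\nu)$. Interpolation recovers it from $O(\nu^2)$ conflicts, using probabilities in $(0,1)$ with $O(\log\nu)$ binary digits. The masses then have $O(n\log\nu)$ digits, and the tables can be written in time $2^{O(n)}\nu^{O(1)}$. Since $n=O(\nu^\rho)$, $k-\varepsilon\ge1$, and $\rho(k-\varepsilon)<1$, the whole computation takes time $2^{o(\nu)}$.

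Now set $\mu=-1$. Let $\pi_j$ be the sum of $(-1)^{|I|}$ over the independent sets of a path with $j$ vertices. Then $\pi_0=1$, $\pi_1=0$, and $\pi_j=\pi_{j-1}-\pi_{j-2}$. The sequence repeats $1,0,-1,-1,0,1$ with period 6.

Fix $I\cap V(H)$, and sum over the vertices inserted in one edge of $H$. The result is $\pi_\ell$, $\pi_{\ell-1}$, or $\pi_{\ell-2}$, according as zero, one, or two ends of the edge are in $I$. Since $\ell\equiv3\pmod6$, these values are $-1$, $-1$, and $0$. Hence

$$\Phi(\lambda,-1)=(-1)^{|E(H)|}\sum_{I\text{ independent in }H}\lambda^{|I|}.$$

Its degree is the independence number of $H$. We have computed this number in time $2^{o(\nu)}$, contrary to ETH. QED

**Proof of Theorem 3:**

A DNNF is a circuit of AND and OR gates over literals in which the inputs of each AND gate use disjoint sets of variables. Amarilli et al. [16, Corollary 8.5] prove the following. Every DNNF for a monotone CNF of treewidth $\mathrm{tw}$, with bounded clause size and boundedly many occurrences of each variable, has size $2^{\Omega(\mathrm{tw})}$.

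We may assume $\varepsilon\le1$. Given a large $n$, choose a cubic expander $H$ with $\nu=\Theta(n^{1/\rho})$ vertices, small enough that the frames of Lemma 5 have at most $n$ elements. Both $H$ and $H'$ have treewidth $\Omega(\nu)$. Enlarge all frames to $n$ elements, and give the new rows mass 1 on $\varnothing$. Keep the vertices outside $H'$ off.

Introduce indeterminates $y_s$ (on) and $\bar y_s$ (off) for each vertex $s$ of $H'$. A state of the vertices that affect a row corresponds to a product of these indeterminates. In the given circuit, replace each mass $m_e(S\mid u)$ by the sum of the products for the states that produce $S$. This adds $2^{O(n)}$ gates. By section 4.4, the output becomes

$$\sum_{I\text{ independent in }H'}\ \prod_{s\in I}y_s\prod_{s\notin I}\bar y_s .$$

Remove the gates that compute zero, and then those that do not lead to the output. There is no cancellation, and each output monomial involves each vertex exactly once. The two inputs of a multiplication therefore involve disjoint sets of vertices.

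Read addition as OR, multiplication as AND, and positive constants as true. We obtain a DNNF for $\bigwedge_{ss'\in E(H')}(\bar y_s\vee\bar y_{s'})$, which is monotone in the variables $\bar y_s$. Its size is $2^{\Omega(\nu)}$. Since $1/\rho>k-\varepsilon\ge1$, the original circuit has at least

$$2^{\Omega(n^{1/\rho})}-2^{O(n)}\ \ge\ 2^{n^{k-\varepsilon}}$$

gates for all large $n$. QED

## References

1. Smets, Ph., Belief functions: the disjunctive rule of combination and the generalized Bayesian theorem, *Int. J. Approx. Reas.* 9:1–35, 1993.
2. Shafer, G., Shenoy, P. P., and Mellouli, K., Propagating belief functions in qualitative Markov trees, *Int. J. Approx. Reas.* 1:349–400, 1987.
3. Xu, H., and Smets, Ph., Reasoning in evidential networks with conditional belief functions, *Int. J. Approx. Reas.* 14:155–185, 1996.
4. Ben Yaghlane, B., Smets, Ph., and Mellouli, K., Directed evidential networks with conditional belief functions, *Lecture Notes in Computer Science* 2711:291–305, 2003.
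5. Orponen, P., Dempster's rule of combination is #P-complete, *Artificial Intelligence* 44:245–253, 1990.
6. Dalvi, N., and Suciu, D., The dichotomy of conjunctive queries on probabilistic structures, *Proc. PODS*, 2007. arXiv:cs/0612102.
7. Beame, P., Li, J., Roy, S., and Suciu, D., Lower bounds for exact model counting and applications in probabilistic databases, *Proc. UAI*, 2013. arXiv:1309.6815.
8. Mengel, S., and Vinall-Smeeth, H., New compilation lower bounds for lineages, arXiv:2612.18629, 2026.
9. Gomory, R. E., and Hu, T. C., Multi-terminal network flows, *J. SIAM* 9:551–570, 1961.
10. Vrana, P., and Christandl, M., Entanglement distillation from Greenberger–Horne–Zeilinger shares, arXiv:1603.03964, 2016.
11. Lovász, L., Saks, M., and Schrijver, A., Orthogonal representations and connectivity of graphs, *Linear Algebra Appl.* 114/115:439–454, 1989. Correction, 313:101–105, 2000.
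12. Chekuri, C., and Korula, N., A graph reduction step preserving element-connectivity and packing Steiner trees and forests, *SIAM J. Discrete Math.* 28:577–597, 2014.
13. Beneš, V. E., *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, New York, 1965.
14. Impagliazzo, R., Paturi, R., and Zane, F., Which problems have strongly exponential complexity?, *J. Comput. Syst. Sci.* 63:512–530, 2001.
15. Johnson, D. S., and Szegedy, M., What are the least tractable instances of max independent set?, *Proc. SODA*, 927–928, 1999.
16. Amarilli, A., Capelli, F., Monet, M., and Senellart, P., Connecting knowledge compilation classes and width parameters, *Theory Comput. Syst.* 64:861–914, 2020. arXiv:1811.02944.
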